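\documentclass{article}
\usepackage{amssymb, amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\one}{{\bf 1}}
\newcommand{\cP}{{\cal P}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}\ }
\newcommand{\fin}{\hfill$\blacksquare$}
\begin{document}
\title{\bf Prescribing all the periods of a Neuronal Recurrence Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which sets of integers occur as the set of all the periods of a neuronal
recurrence equation, and how much memory they require. Firstly, for a positive
threshold, these sets are exactly the finite sets containing $1$. Secondly, there is
an absolute constant $p_*$ such that every set of $r\ge1$ integers in $[p_*,N]$
occurs with memory $O(\log N+\sqrt{r\log(4N/r)})$. For $N\ge2p_*$, this order is
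optimal in the worst case over sets of at most $r$ such integers. Thirdly, for large
$m$, the list of periods that Eb\'el\'e and Ndoundam give for an equation of memory
$\Theta(m^2/\log m)$ is realized exactly with memory $\Theta(m)$, which is optimal.
\end{abstract}

\section{Introduction}

A formal neuron whose only input is its own past was modeled by Caianiello and
De Luca \cite{CL66} by the {\it neuronal recurrence equation}
\begin{equation}\label{eq:main}
x(t)=\one\Big[\sum_{\ell=1}^{k}a(\ell)\,x(t-\ell)-\theta\Big]
\end{equation}
where:
\begin{itemize}
\item $x(t)\in\{0,1\}$ tells whether the neuron fires at time $t$;
\item $k$ is the memory, and the coefficients $a(\ell)$ and the threshold $\theta$
are real;
\item $h(t)=\sum_\ell a(\ell)x(t-\ell)$ is called the potential;
\item $\one[u]$ equals $1$ for $u\ge0$ and $0$ for $u<0$.
\end{itemize}
Every initial configuration leads to a cycle. The lengths of all these cycles form
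the {\it period set} of the equation. Some classical results restrict this set under
a hypothesis on the coefficients.

\begin{proposition}{\rm\cite{CMG88}}
When $a(\ell)=a(k+1-\ell)$ for all $\ell$, every period divides $k+1$.
\end{proposition}

Others exhibit one long orbit \cite{CTT92,TT93,NT03,NT04,N12}.

\begin{proposition}{\rm\cite{TT93}}
There are equations of arbitrarily large memory $k$ having a period
$e^{\Omega(\sqrt{k\log k})}$.
\end{proposition}

Eb\'el\'e and Ndoundam \cite{EN15} considered all the cycles of an equation with long
periods. Let $\Pi_m$ be the set of the primes between $2m$ and $3m$, and let
$s=|\Pi_m|$. Their main theorem (Theorem 1 of \cite{EN15}) concerns one equation of
memory $k=6ms$, and lists its periods as
\begin{equation}\label{eq:Sm}
S_m=\{1\}\cup\Big\{\,s\prod_{\pi\in I}\pi\ :\ \emptyset\ne I\subseteq\Pi_m\Big\}.
\end{equation}
We replace this particular list by a list chosen in advance. Below, $p_*$ is a large
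absolute constant and $\log$ is the logarithm to base $2$.

\medskip\noindent Concerning the sets which occur:
\begin{itemize}
\item \cite{EN15} deals with lists built from products of primes;
\item here every finite set containing $1$ is a period set
(Theorem \ref{th:pos}), and so is every nonempty finite set of integers at least
$p_*$. In the second case the number of cycles of each length $p$ can also be chosen
between $1$ and $p$ (Theorem \ref{th:main}).
\end{itemize}
Concerning the memory:
\begin{itemize}
\item \cite{EN15} uses memory $k=\Theta(m^2/\log m)$ for $S_m$, a list of
$2^{\Theta(\sqrt{k/\log k})}$ periods;
\item here, for large $m$, the set $S_m$ is obtained with the optimal memory
$\Theta(m)$, and an equation of memory $k$ can have $2^{\Omega(k)}$ different periods
(Theorem \ref{th:struct});
\item for sets of at most $r$ periods in $[p_*,N]$, with $N\ge2p_*$, we find the
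worst-case memory up to a constant factor (Theorem \ref{th:opt}).
\end{itemize}

Section 2 recalls earlier work and the ideas we take from it. Section 3 settles the
case of a positive threshold. In Section 4 we build equations whose cycles are those
of given programs. Section 5 supplies the programs and states the bounds on the
memory. Section 6 concludes, and the proofs are in the Appendix.

\section{Previous Results}

A {\it cycle} is a periodic solution $x:\mathbb Z\to\{0,1\}$ of
Equation (\ref{eq:main}), taken up to a shift of time. Its {\it length} is its least
period. The {\it spectrum} of an equation is the multiset of the lengths of all its
cycles. We write $\mu(S)$ for the least memory of an equation whose period set is
exactly $S$. Since there are $2^k$ configurations,
\begin{equation}\label{eq:triv}
\mu(S)\ge\log\max S .
\end{equation}

The equations of \cite{TT93,EN15} come from the following interleaving lemma of
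Cosnard, Tchuente and Tindo.

\begin{lemma}{\rm\cite{CTT92}}
From an equation of memory $k$ having periods $p_1,\dots,p_r$, not all equal to $1$,
one obtains an equation of memory $kr$ whose solutions are the interleavings of $r$
solutions of the first one. Interleaving solutions of these periods gives a solution
which repeats after $r\cdot{\rm lcm}(p_1,\dots,p_r)$ steps.
\end{lemma}

All the interleavings are solutions, so this method does not let one select the
periods. It also creates periods which are missing from the list (\ref{eq:Sm}). For
$\pi\in\Pi_m$, the sequence $(10^{\pi-1})^\infty$ solves the basic equation of
\cite{EN15}. As $s$ is prime to $\pi$, it is an interleaving of $s$ of its own
shifts. Hence $\pi$ is a period of the equation of memory $6ms$, although
$\pi\notin S_m$ when $s\ge2$. Our proofs do not use the theorem of \cite{EN15}.

For lower bounds we use the classical count of threshold functions.

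\begin{lemma}{\rm\cite{C65}}\label{lem:count}
The number of threshold functions on $\{0,1\}^k$ is at most
$2\sum_{i=0}^{k}\binom{2^k-1}{i}\le2^{k^2+1}$.
\end{lemma}

Equation (\ref{eq:main}) has recently been studied as an autoregressive model.
Joshi et al.\ \cite{J25} made it simulate threshold circuits. Magen, Joshi and Vardi
\cite{MJV26} obtained a polynomial overhead by placing the gates on a Sidon set. The
closest construction to ours is that of Doron-Arad, Mehalel and Mossel \cite{DMM26},
who proved that the output after $T\ge k^2$ steps has VC dimension $\Theta(k^2)$.
These works follow orbits from prepared initial configurations and do not determine
the cycles.

We borrow the Sidon positions from \cite{MJV26,DMM26}. The following devices also
appear in \cite{DMM26}: a fixed $1$ which supplies the biases of a block, a band of
strongly negative coefficients, and the storage in the coefficients of $\Theta(k)$
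integers of $\Theta(k)$ bits which are compared with a register. Reaching an exact
period by mixing laps whose durations differ by one is used by Casadei, Castronuovo,
Dennunzio and Margara \cite{CCDM26} for Boolean networks. The summation over a period
in Lemma \ref{lem:sym} is in the spirit of Goles and Olivos \cite{GO81}.

\section{Characterization of the period sets for a positive threshold}

For an integer $M\ge1$ and $1\le\ell\le M$, put
\[
\phi(\ell)=\begin{cases}
3^{\ell}&\text{if $\ell<M/2$,}\\
-3^{M-\ell}&\text{if $M/2<\ell<M$,}\\
0&\text{otherwise.}
\end{cases}
\]
These coefficients recognize the arithmetic progressions.

\begin{lemma}\label{lem:sym}
Let $x$ be a non-null $M$-periodic 0-1 sequence, and let
$\Phi(t)=\sum_{\ell=1}^M\phi(\ell)x(t-\ell)$. Then $\Phi\ge0$ on the support of $x$
if and only if this support is a residue class modulo a divisor of $M$. In that case
$\Phi=0$ on the support.
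\end{lemma}

A perturbation of $\phi$ then decides which progressions survive.

\begin{theorem}\label{th:pos}
A set $S$ of positive integers is the period set of an equation with $\theta>0$ if
and only if $S$ is finite and contains $1$. The equation can be chosen with memory
${\rm lcm}(S)$ and with exactly one cycle of each length in $S$.
\end{theorem}

\noindent{\bf Example:} For $S=\{1,2,3\}$ the proof gives
\[
(a(1),\dots,a(6))=(26,\,92,\,2,\,-90,\,-30,\,249),\qquad\theta=250 .
\]
The only cycles are $0^\infty$, $(10)^\infty$ and $(100)^\infty$.

\medskip
The memory ${\rm lcm}(S)$ is wasteful. The next two sections reduce it to the optimal
order when no period lies in $[2,p_*)$.

\section{Characterization of the cycles of an equation driven by programs}

There are three difficulties. The initial configuration is arbitrary. The periods
must not all be multiples of one block length. Finally, some periods may be far
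shorter than the memory. We meet them, in this order, with a format of packets which
establishes itself, with packets of two lengths, and with a hierarchy of levels.

The coordinates of a word of $\{0,1\}^n$ are numbered $0,\dots,n-1$. A {\it circuit}
of width $n$ and size $c$ has an input $z_1\in\{0,1\}^n$ and computes the {\it gates}
\[
z_u=\one\Big[\beta_u+\sum_{v<u}T_{uv}z_v\Big]\in\{0,1\}^n,\qquad 2\le u\le c .
\]
Here $\one$ acts on each coordinate, the bias $\beta_u\in\mathbb R^n$ is arbitrary,
and each real matrix $T_{uv}$ is Toeplitz: its entry $(i,i')$ depends only on $i-i'$.

A {\it program} of width $n\ge2$ is a map $F$ from the set of {\it states}
$\{0,1\}^{n-1}$ to itself, with a label $\kappa(\sigma)\in\{0,1,2\}$ for each state
$\sigma$. It has size at most $c_0$ if a circuit of size at most $c_0$, on the input
$(\sigma,1)$, computes at four fixed gates the word $(F(\sigma),1)$ and, for
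$e=0,1,2$, the word whose coordinates all equal the truth value of
$\kappa(\sigma)=e$.

A word $(\sigma,f)\in\{0,1\}^{n-1}\times\{0,1\}$ is called a {\it message}.

\begin{lemma}\label{lem:normal}
For each $c_0$ there is $c\ge3$ with the following property. Take a program of size
at most $c_0$, and declare {\rm active} either all the messages or only those with
$f=1$. There are a circuit $z_1,\dots,z_c$ and three single bits
$z_{c+1},z_{c+2},z_{c+3}$, which are threshold functions of the coordinates of
$z_1,\dots,z_c$, such that:
\begin{itemize}
\item[(a)] in each computed bit, the coefficients other than the bias are
nonpositive, and the argument of $\one$ has absolute value at least $1$ for all 0-1
values of its variables;
\item[(b)] if $z_1$ is the complement of an inactive message, then
$z_{c-1},\dots,z_{c+3}$ are null;
\item[(c)] if $z_1$ is the complement of an active message $(\sigma,f)$, then
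$z_{c+1+e}=1$ exactly for $e=\kappa(\sigma)$. The word $(F(\sigma),1)$ is $z_{c-1}$
if $\kappa(\sigma)\le1$ and $z_c$ if $\kappa(\sigma)=2$, and the other of these two
gates is null.
\end{itemize}
\end{lemma}

\begin{notation}
We fix $c_0$ and $c$, and we put
\[
s_u=10^u\ \ (1\le u\le c+5),\qquad W=s_{c+5}+1,\qquad B=3W,\qquad K=3c+4 .
\]
Let $P=\{0,1,2,s_1,\dots,s_{c+5},W\}$, and let $\Delta$ be the set of the positive
differences of elements of $P$.
\end{notation}

Take any bits $y_1,\dots,y_{c+3}$ and put $y_{c+4}=y_{c+1}\vee y_{c+2}\vee y_{c+3}$.
The corresponding {\it packet} is the word of length $B+y_{c+2}$, with positions
numbered from $0$, which holds:
\begin{itemize}
\item $1$ at the positions $0$, $1$, $2$ and $W-1$;
\item $y_u$ at the position $s_u$, called {\it slot $u$}, for $u\le c+4$;
\item $y_{c+2}$ at the position $W$, and $0$ elsewhere.
\end{itemize}
Every packet ends with $10^{2W}$, that is, a one followed by $2W$ zeros. The slots
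$u\le c+3$ are {\it free}, and the slots $u\le c$ are {\it data slots}. The packet is
{\it marked} if $y_{c+4}=1$ and {\it long} if $y_{c+2}=1$. A long packet is always
marked. We define
\[
a_0(\ell)=\begin{cases}
1&\text{if $\ell\in\{1,\ W-1,\ 2W+1\}$,}\\
2&\text{if $\ell=W-s_{c+2}$, or $\ell=s_{c+4}-s_u$ with $c<u\le c+3$,}\\
-1&\text{if $\ell=s_{c+4}$,}\\
-3&\text{if $\ell=W$,}\\
-12&\text{if $\ell\le2W$ and $\ell\notin\Delta$,}\\
0&\text{otherwise.}
\end{cases}
\]

Call $x$ a {\it weak solution} if $x(t)=1$ whenever $h(t)>0$ and $x(t)=0$ whenever
$h(t)<0$. Call it {\it strict} if moreover $h$ never vanishes. A threshold
$\theta\ge0$ is {\it small} if it is below every positive value that the potential can
take. For a small threshold, every solution of Equation (\ref{eq:main}) is a weak
solution, and every strict solution solves Equation (\ref{eq:main}).

\begin{lemma}\label{lem:packet}
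Let $a=a_0+a'$ with $\sum_\ell|a'(\ell)|<1$.
\begin{itemize}
\item[(a)] Every non-null periodic weak solution is a concatenation of packets.
\item[(b)] In any two-sided concatenation of packets, $a_0$ contributes $0$ to the
potential at the free slots. At every other position the potential is positive if the
bit is $1$ and negative if the bit is $0$.
\end{itemize}
\end{lemma}

We now choose $a'$. Let $(F_j,\kappa_j)$, $1\le j\le J$, be programs of size at most
$c_0$ whose widths satisfy $n_{j+1}\ge Kn_j$. {\it Circuit $j$} is given by
Lemma \ref{lem:normal}. For $j<J$ its active messages are those with $f=1$. For $j=J$
all the messages are active.

\begin{notation}
We put $M_0=0$ and
\[
\rho_j=\lfloor\sqrt{n_j}\rfloor,\qquad L_j=(3c+3)n_j,\qquad M_j=Kn_j .
\]
{\rm Zone $j$} is the interval $(M_{j-1},M_j]$. The following pairs $(u,d)$ are
{\rm open at level $j$}, and each is attached to one bit of circuit $j$:
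\begin{itemize}
\item $(u,\,3un_j+i)$ for $u\le c$ and $0\le i<n_j$, attached to $z_u(i)$;
\item $(c+1,L_j)$, $(c+2,L_j)$ and $(c+3,L_j+\rho_j)$, attached to $z_{c+1}$,
$z_{c+2}$ and $z_{c+3}$.
\end{itemize}
A pair $(u,d)$ with $u\le c+3$ and $d\ge1$ is {\rm closed} if it is open at no level,
unless $u=c+1$ and $d>M_J$.
\end{notation}

For $u\le c+3$, $v\in\{1,\dots,c,c+4\}$, $v\ne u$, and $d$ in zone $j$, we set
$w_{uv}(d)=\varepsilon_j\hat w_{uv}(d)$. The numbers $\hat w$ of zone $j$ are null
except in the following cases.
\begin{itemize}
\item[(W1)] $\hat w_{u,c+4}(d)$ is $-H_j$ if $(u,d)$ is closed, and is the bias of the
attached bit if $(u,d)$ is open. The bits of $z_1$ are given the bias $1$.
\item[(W2)] Let $(u,d)$ be open at level $j$, $v<u$, $v\le c$ and $0\le i'<n_j$. Then
$\hat w_{uv}(d-3vn_j-i')$ is the coefficient of $z_v(i')$ in the bit attached to
$(u,d)$.
\item[(W3)] $\hat w_{1,c-1}(9n_j)=\hat w_{1,c}(6n_j+\rho_j)=-2$.
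\end{itemize}
Rule (W2) is consistent because the matrices are Toeplitz. The delays in (W2) and
(W3) lie in $(2n_j,M_j]$, hence in zone $j$. Note that $w_{uv}\le0$ for every data
slot $v$. We let $H_j$ be $1$ plus twice the sum of the positive $\hat w$ of zone
$j$. The coefficients $a'$ are null except for
\begin{gather}
a'(dB+s_u-s_v)=a'(dB+s_u-s_v+1)=w_{uv}(d),\label{eq:long}\\
a'(s_u)=\eta_u\qquad(u\le c+3),\label{eq:eta}
\end{gather}
where $\eta_{c+1}=\eta$ and $\eta_u=-\eta$ for $u\ne c+1$. All these lags are
different, since the $s_u-s_v$ involved are distinct multiples of $10$ of absolute
value less than $W/10$. Finally we choose positive numbers
$\varepsilon_1,\dots,\varepsilon_J,\eta$, each small enough in terms of the previous
ones, so that $\sum|a'|<1$ and
\begin{equation}\label{eq:dom}
\eta+2\sum_{d>M_j}\sum_{u,v}|w_{uv}(d)|<\varepsilon_j\qquad(1\le j\le J).
\end{equation}

In a concatenation of packets, let $y_u(\tau)$ be the bit in slot $u$ of packet number
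$\tau$. The repetition in (\ref{eq:long}) lets the neuron read correctly across one
long packet.

\begin{lemma}\label{lem:read}
Suppose that at most one of the packets $\tau-d_0,\dots,\tau-1$ is long, where
$d_0\le M_J$. The potential at a free slot $u$ of packet $\tau$ is
\[
\eta_u+\sum_{d\le d_0}\sum_v w_{uv}(d)\,y_v(\tau-d)+E ,
\]
where $E$ is a sum of terms $w_{u'v'}(d')$ with $d'>d_0$, each triple $(u',v',d')$
being used at most twice.
\end{lemma}

The {\it duration} of a state $\sigma$ of program $j$ is $BL_j$, $BL_j+1$ or
$BL_j+B\rho_j$, according as $\kappa_j(\sigma)$ is $0$, $1$ or $2$.

\begin{proposition}\label{prop:sim}
Consider the equation with coefficients $a_0+a'$, memory $B(Kn_J+1)$ and a small
threshold $\theta\ge0$. Its non-null cycles do not depend on $\theta$, and they
correspond bijectively to the cycles of the maps $F_1,\dots,F_J$. The length of each
is the total duration of the states in the corresponding cycle. The null sequence is
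a cycle if and only if $\theta>0$.
\end{proposition}

\section{Prescription of the periods of all the cycles}

A {\it verifier} is a deterministic one-tape Turing machine $V$. It receives three
$\lambda$-bit words $(p,\omega,\nu)$ on parallel tracks, between two end markers which
it never crosses. Words are identified with integers. By the usual tape compression,
an algorithm using space $O(\lambda)$ and time $T$ is run by a verifier in time
$T\lambda^{O(1)}$.

Fix $V$ and a constant $\gamma\ge1$. A {\it code up to $X$} for a multiset $\cP$ is an
integer $\lambda>\log X$ with a set $D\subseteq\{0,1\}^\lambda$ such that, for every
integer $1\le p\le X$:
\begin{itemize}
\item the multiplicity of $p$ in $\cP$ is the number of pairs
$(\omega,\nu)\in D\times\{0,1\}^\lambda$ for which $V$ accepts $(p,\omega,\nu)$;
\item each of these accepting computations takes at most $p^{1/3}\lambda^\gamma$
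steps.
\end{itemize}
The program of the next lemma checks its own period once in each turn of a cycle. If
the check fails, it tries another candidate.

\begin{lemma}\label{lem:prog}
For each verifier there is $c_0$ with the following property. Let $(\lambda,D)$ be a
code up to $X$ for $\cP$, and suppose that $\cP$ meets $(Y,X]$, where $Y>0$. Let
$n,\Lambda,G$ be positive integers such that
\begin{itemize}
\item[(i)] $c_0\lambda\le n$;
\item[(ii)] $\lambda|D|\le n^2/4$;
\item[(iii)] $\lfloor p/\Lambda\rfloor\ge\max(p^{1/3}\lambda^\gamma,\ G+\Lambda/G)$ for
all $p>Y$.
\end{itemize}
Give the labels $0,1,2$ the durations $\Lambda$, $\Lambda+1$, $\Lambda+G$. There is a
program of width $n$ and size at most $c_0$ such that the total durations of its
cycles are exactly the elements of $\cP$ in $(Y,X]$, with their multiplicities.
\end{lemma}

We use one such program for each range of periods and apply
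Proposition \ref{prop:sim}.

\begin{proposition}\label{prop:code}
For each $V$ and $\gamma$ there are constants $p_*$ and $C$ with the following
property. Let $\cP$ be a nonempty finite multiset of integers in $[p_*,N]$, and let
$R\ge\log N$. Suppose that for each $X\in[\min\cP,N]$ there is a code up to $X$ with
\begin{equation}\label{eq:size}
\lambda\le\gamma\log X,\qquad\lambda|D|\le\gamma\min(R^2,\ X\log X).
\end{equation}
Then $\cP$ is the spectrum of an equation of memory at most $CR$ and threshold $0$. A
small positive threshold adds the null cycle and changes no other cycle.
\end{proposition}

Only three fixed verifiers are used below. From now on $p_*\ge4$ is an absolute
constant which is valid for all three. Our main result is the following.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Take integers
$p_*\le p_1<\dots<p_r$, with $r\ge1$, and multiplicities $1\le m_i\le p_i$. Put
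$p_0=0$ and
\[
b=\sum_{i=1}^r\log\big(2m_i(p_i-p_{i-1})\big).
\]
There is an equation of threshold $0$ and memory
\[
k\le C\big(\log p_r+\sqrt b\,\big)
\]
which has exactly $m_i$ cycles of length $p_i$ for each $i$, and no other cycle. A
small positive threshold adds the null cycle and changes no other cycle.
\end{theorem}

For sets of periods, this bound has the right order in the worst case.

\begin{theorem}\label{th:opt}
Let $N\ge2p_*$ and $1\le r\le N$. The maximum of $\mu(S)$ over the nonempty sets
$S\subseteq\{p_*,\dots,N\}$ with $|S|\le r$ is
\[
\Theta\Big(\log N+\sqrt{r\log(4N/r)}\Big),
\]
with absolute constants.
\end{theorem}

In particular, memory $O(\sqrt N)$ suffices for every nonempty subset of
$\{p_*,\dots,N\}$. With Lemma \ref{lem:count}, this shows that the equations of memory
$k$ have $2^{\Theta(k^2)}$ different period sets. Structured sets can be much cheaper.

\begin{theorem}\label{th:struct}
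\begin{itemize}
\item[(a)] For $N\ge p_*$, we have $\mu(\{p_*,\dots,N\})=\Theta(\log N)$.
\item[(b)] For all large $m$, the set $S_m$ of Equation (\ref{eq:Sm}) satisfies
$\mu(S_m)=\Theta(m)$.
\end{itemize}
In both cases this order is attained with exactly one cycle of each length.
\end{theorem}

\begin{remark}
The new points with respect to the closest works are the following.
\begin{itemize}
\item In \cite{EN15} the periods are imposed by the interleaving. In
Theorem \ref{th:main} they are arbitrary integers at least $p_*$.
\item In \cite{DMM26}, $\Theta(k^2)$ bits are read from prepared initial
configurations. Here $\Theta(k^2)$ bits are carried by the period set itself, which
requires control of every initial configuration.
\end{itemize}
\end{remark}

\section{Conclusion}

For a positive threshold, the only constraints on a period set are that it is finite
and contains $1$. For periods at least $p_*$, any nonempty finite set can be
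prescribed, with or without the additional period $1$, and the worst-case memory is
known up to a constant factor. The constant $p_*$ is very large and we have not tried
to reduce it. For a set which meets $[2,p_*)$, we only have the memory
${\rm lcm}(S)$ when $1\in S$, and we leave the existence question open when
$1\notin S$.

\appendix
\section*{Appendix}

\pf{Lemma \ref{lem:sym}}
By periodicity,
\[
\Phi(t)=\sum_{1\le\ell<M/2}3^\ell\big(x(t-\ell)-x(t+\ell)\big).
\]
Hence the sum of $x(t)\Phi(t)$ over a period is $0$. If $\Phi\ge0$ on the support,
then $\Phi=0$ there. A combination of distinct powers of $3$ with coefficients in
$\{-1,0,1\}$ vanishes only if all the coefficients vanish. So
$x(t-\ell)=x(t+\ell)$ for $t$ in the support and $\ell<M/2$, and then for all $\ell$
by periodicity. The two gaps adjacent to a point of the support are thus equal. The
support is therefore a residue class, and its modulus divides $M$. Conversely, a
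residue class is symmetric about each of its points, which gives $\Phi=0$ there.\fin

\pf{Theorem \ref{th:pos}}
A period set is finite, and the null sequence is a cycle when $\theta>0$.

Conversely, let $1\in S$ and $M={\rm lcm}(S)$. By downward induction on the divisors
of $M$, define an integer function $\psi$, supported on these divisors, such that for
each $p\mid M$
\[
\sum_{\ell\,:\,p\mid\ell}\psi(\ell)=\begin{cases}
1&\text{if $p\in S\setminus\{1\}$,}\\ -1&\text{otherwise.}\end{cases}
\]
Put $A=1+\sum|\psi|$ and choose $\theta>\sum|A\phi+\psi|$. Let
$a(\ell)=A\phi(\ell)+\psi(\ell)$ for $\ell<M$, and $a(M)=\psi(M)+\theta$.

If $x(t-M)=0$, then $h(t)<\theta$. So a solution satisfies $x(t)\le x(t-M)$, and every
cycle is $M$-periodic. For the same reason, an $M$-periodic sequence is a solution if
and only if
\[
A\Phi(t)+\sum_\ell\psi(\ell)x(t-\ell)\ge0\qquad\text{on its support.}
\]
As $\Phi(t)$ is an integer and $A>\sum|\psi|$, this forces $\Phi\ge0$ on the support.
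By Lemma \ref{lem:sym}, a non-null cycle is $(10^{p-1})^\infty$ for some $p\mid M$.
For this sequence the condition reads $\sum_{p\mid\ell}\psi(\ell)\ge0$, which means
$p\in S\setminus\{1\}$.\fin

\pf{Lemma \ref{lem:normal}}
Each of the following operations takes a bounded number of gates, whatever the width.
\begin{itemize}
\item[(E1)] Constant words, coordinatewise NOT, AND and OR, and shifts by any fixed
distance. Hence a field of consecutive bits can be extracted and moved.
\item[(E2)] Any threshold function of the coordinates of earlier gates, copied into
all the coordinates. Indeed, row $0$ of a Toeplitz matrix is arbitrary, the other rows
can be silenced by their biases, and the all-ones matrix with bias $-1$ copies the
result.
\end{itemize}
From $z_1$ we compute the message, the word $(\sigma,1)$ and the truth value of ``the
message is active''. We run the circuit of the program and obtain (b) and (c) by
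conjunctions. We place the two output words last, so that no bit depends on them.

Next we insert after each gate $z$, except these two, its complement
$\bar z=\one[1-2z]$. Write a Toeplitz matrix as $T=T^+-T^-$, where $T^+$ and $T^-$ are
its entrywise positive and negative parts. Both are Toeplitz, and
$Tz=T^+(1,\dots,1)-T^+\bar z-T^-z$. The constant term goes into the bias. The three
single bits are treated in the same way. Null gates, inserted before the two output
words, bring the size to a fixed $c$.

Each argument of $\one$ takes finitely many values. So a slight increase of the biases
removes the value $0$ without changing any bit. Multiplying by a large constant gives
(a).\fin

\pf{Lemma \ref{lem:packet}}
Let $h_0$ be the contribution of $a_0$. It is an integer and $|h-h_0|<1$, so $h$ has
the sign of $h_0$ whenever $h_0\ne0$. The positive values of $a_0$ add up to $11$.
Hence
\begin{equation}\label{eq:veto}
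h_0(t)\le-1\quad\text{if $x(t-\ell)=1$ for some $\ell\le2W$ outside $\Delta$.}
\end{equation}
The set $\Delta\subseteq[1,W]$ consists of $1$, $2$, $W$, and the numbers $s_u-2$,
$s_u-1$, $s_u$, $s_u-s_v$ ($v<u$) and $s_{c+5}-s_v+1$ ($v<c+5$). The numbers $s_u$ and
$s_u-s_v$ are distinct multiples of $10$. Therefore $i-2$, $i-1$, $i$ all lie in
$\Delta$ only if $i\in\{s_1,\dots,s_{c+5},W\}$.

Suppose that the word $10^{2W}$ ends just before time $0$, and that
$x(0),\dots,x(i-1)$ is a proper prefix of a packet. For $i\in P$, direct addition
gives
\[
h_0(i)=\begin{cases}
1&\text{if $i\in\{0,1,2,W-1\}$,}\\
0&\text{if $i=s_u$ with $u\le c+3$,}\\
-1+2(y_{c+1}+y_{c+2}+y_{c+3})&\text{if $i=s_{c+4}$,}\\
-1+2y_{c+2}&\text{if $i=W$.}
\end{cases}
\]
For $i\notin P$, (\ref{eq:veto}) applies. If $i\le W$, we use one of the ones at
$0,1,2$. If $W<i\le2W$, we use the one at $0$. If $i>2W$, we use the last one of the
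packet, whose lag lies in $(W,2W]$. This proves (b). It also shows that in a weak
solution every occurrence of $10^{2W}$ is followed by a packet.

Let $x$ be a non-null periodic weak solution. By (\ref{eq:veto}), no two ones are at a
distance in $(W,2W]$. Take a one at $t_0$, and let $t_1$ be the time of the last one
in $[t_0,t_0+W]$. A one in $(t_1,t_1+2W]$ would be within $W$ of $t_1$, hence within
$2W$ of $t_0$, hence within $W$ of $t_0$. This contradicts the choice of $t_1$. So
$10^{2W}$ occurs, and from then on $x$ is a concatenation of packets. The ends of the
packets are exactly the ends of the occurrences of $10^{2W}$, and periodicity
gives (a).\fin

\pf{Lemma \ref{lem:read}}
By Lemma \ref{lem:packet}, only $a'$ contributes. The earlier ones of packet $\tau$
are at lags $s_u$, $s_u-1$, $s_u-2$ or $s_u-s_v$. Together they contribute $\eta_u$.

A one at position $i\in P$ of packet $\tau-d$, $d\ge1$, is at lag
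$dB+\delta+s_u-i$, where $\delta$ counts the long packets among
$\tau-d,\dots,\tau-1$. It can contribute only if
\[
dB+\delta+s_u-i=d'B+s_{u'}-s_{v'}+\delta',\qquad\delta'\in\{0,1\},
\]
for a triple $(u',v',d')$ of (\ref{eq:long}). The left side is at least $dB-W$ and the
right side is at most $d'B+W$. As $B=3W$, we get $d'\ge d$. Different ones have
different lags, so the packets with $d>d_0$ contribute a sum $E$ of the stated form.

If $d\le d_0$, then $\delta\le1$, and the symmetric estimate gives $d'=d$. So $s_u-i$
is within $1$ of $s_{u'}-s_{v'}$. We round to multiples of $10$. The case $i\le2$
would give $s_u=s_{u'}-s_{v'}$, which is impossible. The cases $i\in\{W-1,W\}$ would
give $v'=c+5$, which is excluded. Hence $i=s_v$ and $(u',v')=(u,v)$. Conversely, by
(\ref{eq:long}), such a one contributes $w_{uv}(d)$ for both values of $\delta$.\fin

\pf{Proposition \ref{prop:sim}}
The statement on the null sequence is clear. We shall list all the non-null periodic
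weak solutions and show that they are strict. This treats all the small thresholds at
once.

The {\it age} of packet $\tau$ is the least $d\ge1$ such that packet $\tau-d$ is
marked. A {\it frame} is the run of packets which follows a marked packet, up to and
including the next marked one. Its {\it length} is its number of packets. Only its
last packet can be long.

\medskip\noindent{\it Step 1: if a packet has age $d$ and $(u,d)$ is closed, then the
potential at its slot $u$ is negative.}

Let $d$ lie in zone $j$. Lemma \ref{lem:read} applies with $d_0=d$. The data slots
contribute at most $0$, and the only marked packet contributes
$-\varepsilon_jH_j$ through slot $c+4$. The terms of $E$ which belong to zone $j$ add
up to at most $\varepsilon_j(H_j-1)$. By (\ref{eq:dom}), the other terms of $E$ and
$\eta_u$ add up to less than $\varepsilon_j$. So the potential is negative. If
$d>M_J$, then $u\ne c+1$, and Lemma \ref{lem:read} with $d_0=M_J$ bounds the potential
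by $-\eta$.

\medskip
Call a periodic concatenation of packets {\it regular} if it has a marked packet and
if slot $u$ holds $0$ at age $d$ whenever $(u,d)$ is closed. A frame ends with a $1$
in one of the slots $c+1,c+2,c+3$. So in a regular sequence each frame has length
$L_j$ or $L_j+\rho_j$ for some $j$, or length greater than $M_J$.

\medskip\noindent{\it Step 2: every non-null periodic weak solution is regular.}

It is a concatenation of packets by Lemma \ref{lem:packet}. Suppose that no packet is
marked. Then none is long, and Lemma \ref{lem:read} applies with $d_0=M_J$. The data
slots have potential at most $-\eta$, so they all hold $0$. Slot $c+1$ then has
potential $\eta>0$ and holds $1$, which is a contradiction. Step 1 gives the rest.

\medskip\noindent{\it Step 3: the potential at an open pair.}

In a regular sequence, take a frame whose predecessor has length at least $L_j$. Let
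$\tau$ be a packet of age $d$ in this frame, with $(u,d)$ open at level $j$. Write
$n=n_j$. Let $z_v(i)$ be the bit which the frame holds in slot $v$ at age $3vn+i$. We
claim that the potential at slot $u$ of packet $\tau$ is nonzero and has the sign of
the following number $Q$.
\begin{itemize}
\item If $u\ge2$, $Q$ is the argument of $\one$ in the bit attached to $(u,d)$,
evaluated on the words $z_v$.
\item If $u=1$,
\begin{equation}\label{eq:pass}
Q=1-2y_{c-1}(\tau-9n)-2y_c(\tau-6n-\rho_j).
\end{equation}
\end{itemize}
Since $3n\le d\le M_j$ and $3n+L_j>M_j$, exactly one of the last $M_j$ packets is
marked. So Lemma \ref{lem:read} applies with $d_0=M_j$.

The delays in the zones below $j$ are at most $M_{j-1}\le n$. They reach unmarked
packets of the present frame, with ages in $[d-n,d-1]$. These ages lie in zone $j$,
and every data slot other than $u$ is closed at them. There is no weight $w_{uu}$, so
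these zones contribute $0$.

In zone $j$, the marked packet supplies the bias by (W1). If $u=1$, (W3) gives the
other terms of (\ref{eq:pass}). If $u>c$, the weights (W2) read exactly the bits
$z_v(i')$. If $2\le u\le c$, the weights $w_{uv}$ read slot $v$ at ages in
$(3vn-n,3vn+2n)$. These ages lie in zone $j$, and slot $v$ is closed at them except at
the ages $3vn+i'$, $0\le i'<n$, where (W2) gives the right coefficient.

Thus zone $j$ contributes $\varepsilon_jQ$. We have $|Q|\ge1$, and
$|\eta_u+E|<\varepsilon_j$ by (\ref{eq:dom}). The claim follows.

\medskip\noindent{\it Step 4: the passage of messages.}

We evaluate (\ref{eq:pass}) in a regular sequence. Write $n=n_j$, $\rho=\rho_j$.
Suppose that a frame holds, at its open pairs of level $j$, the computation of circuit
$j$ on an active message with state $\sigma$. By Lemma \ref{lem:normal}, its length is
$L_j$ if $\kappa_j(\sigma)\le1$ and $L_j+\rho$ otherwise. Its last packet is long
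exactly when $\kappa_j(\sigma)=1$. So its number of bits is the duration of $\sigma$.

At age $3n+i$ of the next frame, (\ref{eq:pass}) reads this frame at the following
ages, which all lie in zone $j$:
\[
\begin{array}{c|c|c}
\text{length}&\text{slot }c-1&\text{slot }c\\ \hline
L_j&3(c-1)n+i&3cn+i-\rho\\
L_j+\rho&3(c-1)n+i+\rho&3cn+i
\end{array}
\]
In the first row $z_c$ is null, so slot $c$ holds $0$ throughout zone $j$. In the
second row the same is true of slot $c-1$. In both cases $Q$ is $1$ minus twice
coordinate $i$ of $(F_j(\sigma),1)$. That is, the signs of $Q$ prescribe the message
$(F_j(\sigma),1)$ at level $j$.

At a level $j'<j$, (\ref{eq:pass}) reads this frame at ages at least
$L_j-6n_{j'}\ge(3c+2)n$, where all the data slots are closed. So $Q=1$, which
prescribes the null message. This message is inactive, since $j'<J$.

\medskip\noindent{\it Step 5: the list of the cycles.}

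For a state $\sigma$ of program $j$, let $\Gamma_j(\sigma)$ be the frame which holds
$0$ at the closed pairs, the computation on the null message at each level $j'<j$, and
the computation on $(\sigma,1)$ at level $j$. If $\sigma$ is a periodic point of $F_j$,
the sequence
\begin{equation}\label{eq:orbit}
\cdots\ \Gamma_j(\sigma)\ \Gamma_j(F_j(\sigma))\ \Gamma_j(F_j^2(\sigma))\ \cdots
\end{equation}
is regular. It is a strict solution by Lemma \ref{lem:packet}(b) and Steps 1, 3
and 4.

Conversely, let $x$ be a non-null periodic weak solution. It is regular, so all its
frames have length at least $L_1$. Let $j$ be the largest index such that they all
have length at least $L_j$. By Step 3, each frame holds at level $j$ the computation
of circuit $j$ on some message. If this message is inactive, then $j<J$ and the frame
is longer than $L_j+\rho_j$, so its length is at least $L_{j+1}$. By the choice of
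$j$, some frame has an active message. By Steps 3 and 4, the later frames are
$\Gamma_j(\sigma),\Gamma_j(F_j(\sigma)),\dots$ for some $\sigma$.

The division of a sequence into frames is unique, and $\Gamma_j(\sigma)$ determines
$j$ and $\sigma$. Since $x$ is periodic, $\sigma$ is a periodic point and $x$ has the
form (\ref{eq:orbit}). For the same reason, different cycles of the programs give
different cycles of the equation, and the least period of (\ref{eq:orbit}) is the
total duration of the cycle of $\sigma$.\fin

\pf{Lemma \ref{lem:prog}}
We take $c_0\ge2$ and put $g=\lfloor n/(2\lambda)\rfloor\ge n/(4\lambda)$. By (ii), $D$
can be divided into at most $n$ nonempty groups of at most $g$ words. For each group
we concatenate its words, with repetitions if needed, into one {\it page} of exactly
$g$ blocks of $\lambda$ bits. Each word of $D$ is a block of exactly one page.

\medskip\noindent{\it The program.} A state consists of:
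\begin{itemize}
\item a {\it key} $(Z,p,\omega,\nu,q,q_1,q_2)$, where $Z$ has $g\lambda$ bits and the
other fields have $\lambda$ bits;
\item a counter $t$ of $\lambda$ bits;
\item a configuration of $V$, stored as one indicator word of $\lambda+2$ bits for each
tape symbol and each control state.
\end{itemize}
This takes at most $n/2+O(\lambda)$ bits, which is at most $n-1$ if $c_0$ is large.
The map $F$ sets the unused bits to $0$. We let the halting configurations of $V$ be
fixed by its transition rule. A key is {\it admissible} if $Z$ is a page, $\omega$ is
one of its blocks, $Y<p\le X$, and
\begin{equation}\label{eq:euclid}
p=q\Lambda+q_2G+q_1,\qquad q_2G+q_1<\Lambda,\qquad q_1<G .
\end{equation}
The map $F$ first advances the configuration by one step. If $t+1<q$, it then adds $1$
to $t$. Otherwise it performs a {\it reset}, as follows. It keeps the key if the key
is admissible and the configuration is accepting. If not, it adds $1$ to the key,
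viewed as one binary number, with cyclic overflow. It then sets $t=0$ and loads the
initial configuration of $V$ for the fields $(p,\omega,\nu)$ of the resulting key. The
label is $1$ if $t<q_1$, it is $2$ if $q_1\le t<q_1+q_2$, and it is $0$ otherwise.

\medskip\noindent{\it Its cycles.} Every orbit has infinitely many resets, even from a
malformed state. The state just after a reset is determined by its key. At the next
reset this key is kept if and only if it is admissible and $V$ accepts within $q$
steps. Call such a key {\it good}. An admissible key has $q=\lfloor p/\Lambda\rfloor$,
so by (iii) it is good exactly when $V$ accepts $(p,\omega,\nu)$.

In an admissible key, $\omega$ determines $Z$, and $p$ determines $q,q_1,q_2$ by the
two Euclidean divisions (\ref{eq:euclid}). So for $p\in(Y,X]$ the number of good keys
with this field $p$ is the multiplicity of $p$ in $\cP$. In particular a good key
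exists. Keys are tried in cyclic order, so every orbit reaches a good key and keeps
it. Thus the cycles correspond bijectively to the good keys. The cycle of a good key
has $q$ states, with $t=0,\dots,q-1$. As $q_1+q_2<G+\Lambda/G\le q$, its total
duration is $q\Lambda+q_1+q_2G=p$.

\medskip\noindent{\it Its size.} We use (E1) and (E2) from the proof of
Lemma \ref{lem:normal}.
\begin{itemize}
\item The tests on $t$, on the range of $p$, on acceptance and on (\ref{eq:euclid})
are Boolean combinations of a bounded number of linear inequalities in the bits.
\item A step of $V$ is a fixed Boolean function of the indicator words and of their
shifts by one place. We apply it to malformed configurations as well.
\item To add $1$ to a field $z$ placed at coordinate $0$, we compute all the carries
$\one[\sum_{i'<i}z(i')-i]$ with one gate and take an exclusive or.
\item List the pages as integers $Z_0,\dots,Z_{n-1}$, with repetitions. The Toeplitz
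matrix $(2^{i'-i})$ with the biases $-2^{-i}Z_i$ tests $Z\ge Z_i$ in coordinate $i$.
The opposite signs test $Z\le Z_i$. A conjunction, followed by a disjunction over $i$,
tells whether $Z$ is a page.
\item The Toeplitz matrix with entry $1$ when $i\equiv i'\pmod\lambda$, and $0$
otherwise, repeats $\omega$ periodically (with bias $-1$). Let $z$ be the exclusive or
of the result with $Z$. One gate computes $\one[-\sum_{0\le i'-i<\lambda}z(i')]$ for
all $i$. The disjunction over $i=0,\lambda,\dots,(g-1)\lambda$ tells whether $\omega$
is a block of $Z$.
\end{itemize}
The map $F$ and its label combine a bounded number of these operations. The numbers
$n,\lambda,\Lambda,G,X,Y$ and the pages affect only the matrices and the biases. So
the size depends only on $V$.\fin

\pf{Proposition \ref{prop:code}}
Take $c_0$ from Lemma \ref{lem:prog}, and then $c$, $B$, $K$ from Section 4. Let $n_0$
be a large integer. The constants implied below depend on $V$ and $\gamma$, but not on
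$n_0$. Choose $p_*>n_0^{7/4}$, so that $R>1$. Put $n_j=n_0K^j$, and let $J\ge2$ be the
least integer with $K^{J-1}\ge R$. Then $n_J\le n_0K^2R$. Put
\[
X_j=n_j^{7/4}\quad(0\le j\le J-2),\qquad X_{J-1}=n_{J-1}^{2\gamma+3},\qquad
X_J=\infty .
\]
The intervals $(X_{j-1},X_j]$, $1\le j\le J$, are disjoint and cover $\cP$. For each
one which meets $\cP$, we apply Lemma \ref{lem:prog} with
\[
n=n_j,\quad Y=X_{j-1},\quad X=\min(X_j,N),\quad\Lambda=B(3c+3)n,\quad
G=B\lfloor\sqrt n\rfloor .
\]
Its hypotheses hold when $n_0$ is large enough, for the following reasons.
\begin{itemize}
\item[(i)] If $j<J$, then $\lambda=O(\log n)$. If $j=J$, then
$\lambda\le\gamma R\le\gamma n/n_0$.
\item[(ii)] If $j\le J-2$, then $\lambda|D|=O(n^{7/4}\log n)$. If $j\ge J-1$, then
$\lambda|D|\le\gamma R^2\le\gamma n^2/n_0^2$.
\item[(iii)] We have $Y\ge(n/K)^{7/4}$. So $p/\Lambda=\Omega(n^{3/4})$ for $p>Y$,
whereas $G+\Lambda/G=O(\sqrt n)$. Also $p/\Lambda\ge p^{1/3}\,Y^{2/3}/\Lambda$. If
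$j<J$, then $Y^{2/3}/\Lambda=\Omega(n^{1/6})$. If $j=J$, then
$Y^{2/3}/\Lambda=\Omega(n^{\gamma+1})$. In both cases this factor exceeds
$2\lambda^\gamma$.
\end{itemize}
The widths of the resulting programs increase by factors at least $K$.
Proposition \ref{prop:sim}, applied to these programs, gives the required equation.
Its memory is at most $B(Kn_J+1)\le CR$.\fin

\pf{Theorem \ref{th:main}}
Let $N=p_r$ and $R=\log N+\sqrt b$. Fix $X\in[p_1,N]$ and put
$\lambda_0=\lfloor\log X\rfloor+1$. Let $b_X$ be the part of the sum $b$ which comes
from the $p_i\le X$. Since $m_i\le p_i$, we have $b_X\le\min(b,\,X\log(2X^2))$.

We use the prefix code of Elias \cite{E75}, which writes an integer $e\ge1$ as
$\lfloor\log e\rfloor$ zeros followed by its binary expansion. For $p_i\le X$, let
{\it record $i$} be the Elias word of $p_i-p_{i-1}$ followed by that of $m_i$. Each
record has fewer than $4\lambda_0$ bits, and their total length is at most $2b_X$.

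We cut the list of the records into consecutive groups, closing a group as soon as it
has at least $\lambda_0$ bits. Each group has fewer than $5\lambda_0$ bits, and there
are at most $1+2b_X/\lambda_0$ groups. For a group starting with record $i$, we write
$p_{i-1}$ on $\lambda_0$ bits, then the records of the group, then zeros up to the
length $\lambda=6\lambda_0$. Let $D$ be the set of these words. Then
$\lambda|D|\le6\lambda_0+12b_X$.

The verifier decodes $\omega$ and adds up the gaps. It accepts if $p$ is one of the
$p_i$ whose record is in $\omega$ and if $0\le\nu<m_i$. It uses space $O(\lambda)$ and
time $\lambda^{O(1)}$. So $(\lambda,D)$ is a code up to $X$ which satisfies
(\ref{eq:size}) for an absolute $\gamma$. Proposition \ref{prop:code} applies.\fin

\pf{Theorem \ref{th:opt}}
Let $|S|=r'\le r$ and take all $m_i=1$. The gaps add up to at most $N$, so concavity
gives $b\le r'\log(2N/r')$. The function $t\log(4N/t)$ increases on $[1,N]$. Hence
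$b\le r\log(4N/r)$, and Theorem \ref{th:main} gives the upper bound.

Let $k$ be the maximum in the statement. The set $\{N\}$ and (\ref{eq:triv}) give
$k\ge\log N$. Now put $r'=\lceil r/8\rceil$. As $N\ge8$, we have $r'\le N/4$. The set
$\{p_*,\dots,N\}$ has at least $N/2$ elements, hence at least $(N/(2r'))^{r'}$ subsets
of size $r'$. Adding null coefficients does not change the cycles. So these subsets
are the period sets of distinct threshold functions on $\{0,1\}^k$. Since
$\log(N/(2r'))\ge1$, we have $\log(4N/r)\le4\log(N/(2r'))$. Lemma \ref{lem:count} gives
\[
k^2+1\ \ge\ r'\log\frac{N}{2r'}\ \ge\ \frac{r}{32}\log\frac{4N}{r},
\]
which completes the lower bound.\fin

\pf{Theorem \ref{th:struct}}
In both parts we apply Proposition \ref{prop:code} with $N$ the largest period,
$R=\log N$ and $|D|=1$. We write $\lambda_0=\lfloor\log X\rfloor+1$. The lower bounds
come from (\ref{eq:triv}).

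(a) Take $\lambda=\lambda_0$ and $D=\{p_*\}$. The verifier accepts if $p\ge\omega$ and
$\nu=0$.

(b) Let $\cP=S_m\setminus\{1\}$. By the prime number theorem, $s\sim m/\ln m$. Hence
$\log N=\Theta(m)$ and, for large $m$, $\min\cP\ge2ms\ge\max(p_*,m^{3/2})$. Take
$\lambda=3\lambda_0$, and let the only word of $D$ hold $m$ and $s$ in two fields of
$\lambda_0$ bits. The verifier accepts if:
\begin{itemize}
\item $\nu$ consists of the Elias words of a nonempty, strictly increasing list of
integers in $(2m,3m)$, followed by zeros;
\item $p$ is $s$ times the product of this list;
\item each member of the list is prime, which is tested by trial division.
\end{itemize}
For $p\in\cP$ with $p\le X$, the list is unique and takes at most
$3\log p\le\lambda$ bits. For $p\notin\cP$ no $\nu$ is accepted. The space is
$O(\lambda)$, and an accepting computation takes
$\sqrt m\,\lambda^{O(1)}\le p^{1/3}\lambda^\gamma$ steps. Proposition \ref{prop:code},
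with a small positive threshold, gives the period set $S_m$ with memory $O(m)$.\fin

\end{document}
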